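# A short proof of convergence for the dynamic optimization equation of non-linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Liao, Kong and He solve the Non-linear Programming (NLP) problem by integrating a Dynamic Optimization Equation (DOE). Their main theorem states that, from any initial point, the feasibility conditions and the Karush-Kuhn-Tucker (KKT) condition are met in the limit. A short elementary proof is given here. The squared KKT residual is integrable in time, while the solution spends infinite time near each of its limit points, so every limit point is a KKT point. No Lyapunov theorem, invariance principle or Barbalat-type lemma is invoked, and the discontinuities of the DOE are never analysed. The data are only continuously differentiable, and no constraint qualification is used. A supplementary argument gives the convergence of the computed multipliers. Examples show that the hypotheses do not force the solution to have a limit, so the conclusion has to be stated for limit points.

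**Keywords** Non-linear programming; Karush-Kuhn-Tucker optimality condition; Dynamic optimization equation; Discontinuous dynamics; Global convergence

**Subject classification codes** 90C30

## 1. Introduction

In Non-linear Programming (NLP), a function of finitely many parameters is minimized under Equality Constraints (ECs) and Inequality Constraints (IECs). We use the following formulation.

***Problem 1:*** Minimize

$$J=f(\theta),\qquad \theta\in\mathbb R^n, \tag{1}$$

subject to

$$g(\theta)\le 0,\qquad h(\theta)=0, \tag{2}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^r$ and $h:\mathbb R^n\to\mathbb R^s$ are continuously differentiable.

Dynamic methods approach this problem through an Initial-value Problem (IVP). For ECs, Tanabe [2] studies a flow on the feasible set, and Yamashita [3] allows infeasible starting points. Zhang, Liao, Kong and He [1] include IECs without slack parameters. The velocity of their Dynamic Optimization Equation (DOE) solves a Quadratic Programming (QP) problem that involves only those IECs which are currently active or violated, so the DOE is discontinuous. Their main result [1, Theorem 4.1] is that feasibility and the Karush-Kuhn-Tucker (KKT) condition are reached asymptotically, provided that the QP is solvable and its multipliers are bounded. Their argument builds a non-smooth merit function, tunes its weight, compares its minima with those of Problem 1, and appeals to Lyapunov's theorem.

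The closest later result is due to Muehlebach and Jordan [5, Proposition 2], who study the same equation with the identity metric and a single decay rate. They assume Lipschitz gradients, a coercive objective, a bounded feasible set, the Mangasarian-Fromovitz Constraint Qualification (CQ) everywhere, and a piecewise continuous velocity. They show that the velocity is square integrable and finish with a variant of Barbalat's lemma, for which the velocity must be controlled at and between its jumps. Schechtman et al. [6] extend that work with more general existence and convergence results. Feppon, Allaire and Dapogny [4] develop a related null space flow. Allibhoy and Cortés [7] and Zhang, Raghunathan, Shamma and Li [8] put all IECs into the QP, which gives a different equation, locally Lipschitz under suitable regularity conditions [7].

This paper contributes the following. i) The main theorem of [1] is proved in three short steps, with no merit function and no regularity analysis of the velocity. The first two steps are known estimates (see [1, 5, 8]). The simplification lies in the third, which needs the residual to be small only at *some* times. ii) The residual formed with the computed multipliers is shown to tend to zero along bounded solutions. This recovers the corresponding conclusion of [5] for continuously differentiable data and bounded multipliers. iii) The meaning of the theorem is made precise. We prove its conclusion for every limit point, without assuming that the solution is bounded. If the statement in [1] is read as also asserting that a limit exists, then it is false, even without constraints.

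Section 2 recalls the DOE and explains the idea. Section 3 contains the proofs, and only Section 3.1 is needed for the main theorem. Section 4 gives the limiting examples, and Section 5 concludes.

## 2. Preliminaries

### *2.1. Optimality condition*

A subscript $\theta$ on a function denotes its gradient or Jacobian, and $\|\cdot\|$ is the 2-norm. Write

$$c=\begin{bmatrix}h\\ g\end{bmatrix},\qquad e=\begin{bmatrix}h\\ g^+\end{bmatrix},\qquad \lambda=\begin{bmatrix}\lambda_E\\ \lambda_I\end{bmatrix},\qquad L(\theta,\lambda)=f(\theta)+\lambda^{\mathrm T}c(\theta),$$

where $g_i^+=\max(g_i,0)$. The vector $e$ is the constraint violation, and Eq. (2) means $e=0$.

**Definition 2.1:** A point $\theta$ is a KKT point with multiplier $\lambda$ if it satisfies Eq. (2) and

$$L_\theta(\theta,\lambda)=0,\qquad (\lambda_I)_i\ge0,\qquad (\lambda_I)_i\,g_i(\theta)=0\qquad(i=1,\dots,r). \tag{3}$$

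### *2.2. The DOE*

We recall the construction of [1]. Fix a positive-definite $s\times s$ matrix $K_h$ and positive numbers $k_1,\dots,k_r$. Fix also a symmetric positive-definite $n\times n$ matrix $K$, which may be constant or depend continuously on $\theta$. At a point $\theta$, the Feasibility-achieving Dynamics Optimization Problem (FADOP) is

$$\begin{aligned}&\min_v\quad f_\theta^{\mathrm T}v+\tfrac12v^{\mathrm T}K^{-1}v\\ &\text{subject to}\quad h_\theta v=-K_hh,\qquad (g_i)_\theta^{\mathrm T}v\le-k_ig_i\ \text{ whenever } g_i\ge0.\end{aligned} \tag{4}$$

**Assumption 2.1:** The FADOP is solvable.

Let $v$ be its unique solution, and let $\mathbb I_p$ index the inequalities of (4) that hold with equality at $v$. Let $A$ stack $h_\theta$ and the rows $(g_i)_\theta^{\mathrm T}$, $i\in\mathbb I_p$. Let $b$ stack $K_hh$ and the numbers $k_ig_i$, $i\in\mathbb I_p$. The multiplier $\pi=(\pi_E,\pi_I)$ of [1, Eqs. (47) and (75)] is specified by

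$$\begin{bmatrix}\pi_E\\ \pi_I(\mathbb I_p)\end{bmatrix}=(AKA^{\mathrm T})^{\dagger}(b-AKf_\theta),\qquad \pi_I(\mathbb I_p)\ge0,\qquad (\pi_I)_i=0\ \ (i\notin\mathbb I_p), \tag{5}$$

where $\dagger$ is the pseudo-inverse. As in [1], the sign condition is part of the specification. The DOE is

$$\frac{\mathrm d\theta}{\mathrm d\tau}=-KL_\theta(\theta,\pi)=v. \tag{6}$$

To check the second equality, note that the constraints in (4) are linear, so $v=-K(f_\theta+A^{\mathrm T}\mu)$ for some $\mu$. Since $Av=-b$, this $\mu$ solves $AKA^{\mathrm T}\mu=b-AKf_\theta$. The pseudo-inverse in (5) returns a solution of the same system, and any two solutions differ by an element of $\ker A^{\mathrm T}$.

**Assumption 2.2:** There is a constant $d$ such that $\|\pi\|\le d$.

These are Assumptions 4.1 and 4.2 of [1]. We need them only at the points of the solution under study.

**Definition 2.2:** A solution of the DOE is a locally absolutely continuous curve $\theta:[0,\infty)\to\mathbb R^n$ that satisfies Eq. (6) almost everywhere. A limit point of it is the limit of a sequence $\theta(\tau_j)$ with $\tau_j\to\infty$.

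Classical and piecewise smooth solutions are included. Along a solution, $e(\tau)$, $\pi(\tau)$ and so on denote values at $\theta(\tau)$.

Put $D=\operatorname{diag}(K_h,k_1,\dots,k_r)$, and choose $\kappa>0$ with $x^{\mathrm T}Dx\ge\kappa\|x\|^2$ for all $x$. Multiplying the constraints in (4) by the corresponding entries of $e$ gives

$$e^{\mathrm T}c_\theta v\le-e^{\mathrm T}De. \tag{7}$$

Since $\pi_I$ vanishes outside $\mathbb I_p$, we also have

$$\pi^{\mathrm T}c_\theta v=-\pi^{\mathrm T}De,\qquad (\pi_I)_i\ge0,\qquad (\pi_I)_i\,g_i\ge0. \tag{8}$$

### *2.3. Motivation*

Measure the KKT residual by

$$q=L_\theta(\theta,\pi)^{\mathrm T}KL_\theta(\theta,\pi)=v^{\mathrm T}K^{-1}v. \tag{9}$$

It is easy to show that $q$ is integrable in time. The customary next step is to deduce that $q\to0$, which is delicate because $q$ is discontinuous. For instance, with $f=\theta$, $g=-\theta$ and $K=1$, it jumps from $1$ to $0$ when the solution reaches the origin from the right.

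That step can be skipped. To certify a point as a KKT point, one sequence that approaches it with $q\to0$ is enough, because the inequalities in (8) survive passage to the limit. Integrability supplies such a sequence at every limit point.

## 3. Convergence of the DOE

### *3.1. Convergence of the parameters*

**Theorem 3.1:** *Let $\theta(\tau)$ be a solution of the DOE* (6) *with any initial condition, and let Assumptions 2.1 and 2.2 hold along it. Then the violation of the constraints* (2) *tends to zero exponentially, and every limit point of $\theta(\tau)$ satisfies the feasibility conditions* (2) *and the optimality condition* (3).

***Proof:*** *Step 1.* The function $\|e\|^2$ is continuously differentiable in $\theta$. By Eq. (7), almost everywhere $\frac{\mathrm d}{\mathrm d\tau}\|e\|^2=2e^{\mathrm T}c_\theta v\le-2\kappa\|e\|^2$. Hence

$$\|e(\tau)\|\le\|e(0)\|\exp(-\kappa\tau). \tag{10}$$

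*Step 2.* Since $f_\theta=L_\theta(\theta,\pi)-c_\theta^{\mathrm T}\pi$, Eqs. (6) and (8) give

$$f_\theta^{\mathrm T}v=-q+\pi^{\mathrm T}De. \tag{11}$$

Integrate this and use Eq. (10). With $C=d\|D\|/\kappa$, the result is

$$f(\theta(\tau))+\int_0^\tau q(\sigma)\,\mathrm d\sigma\le f(\theta(0))+C\|e(0)\|. \tag{12}$$

*Step 3.* Let $\theta(\tau_j)\to\theta^*$ with $\tau_j\to\infty$. By Eq. (10), $\theta^*$ is feasible. Taking $\tau=\tau_j$ in Eq. (12) shows that $\int_0^\infty q<\infty$.

Let $B$ be a ball of any radius $\rho$ centred at $\theta^*$. Since $\pi$ is bounded, Eq. (6) bounds the speed in $B$ by some $M>0$. For large $j$ we have $\|\theta(\tau_j)-\theta^*\|<\rho/2$, and therefore

$$\theta(\tau)\in B\qquad\text{for }|\tau-\tau_j|\le T:=\rho/(2M). \tag{13}$$

Thus the solution spends infinite time in $B$, and the integrable function $q$ takes arbitrarily small values during that time. As $\rho$ is arbitrary, there are times $\sigma_m$ with

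$$\theta(\sigma_m)\to\theta^*,\qquad q(\sigma_m)\to0. \tag{14}$$

Let $\lambda$ be any cluster point of the bounded sequence $\pi(\sigma_m)$. Passing to the limit in Eqs. (9) and (8) gives

$$L_\theta(\theta^*,\lambda)=0,\qquad(\lambda_I)_i\ge0,\qquad(\lambda_I)_i\,g_i(\theta^*)\ge0.$$

Because $g_i(\theta^*)\le0$, the last product is zero, and Eq. (3) holds. □

This proves the main theorem. The convergence and stability claims that accompany it in [1] follow in the form below.

**Corollary 3.1:** *For solutions satisfying the hypotheses of Theorem 3.1, the following hold.*

*i) A solution is bounded if the set $\{\theta:\|e(\theta)\|\le\|e(0)\|,\ f(\theta)\le f(\theta(0))+C\|e(0)\|\}$ is bounded. This is the case if $f$ or $\|e\|$ is coercive.*

*ii) A bounded solution approaches the set of KKT points. If that set is finite, the solution converges to one of them.*

*iii) Let $\hat\theta$ be a strict local minimizer of Problem 1 with no other KKT point nearby, and let one constant $d$ serve for all solutions starting near $\hat\theta$. Then $\hat\theta$ is asymptotically stable.*

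***Proof:*** Part i) is read off from Eqs. (10) and (12). Part ii) holds because a bounded continuous curve approaches its set of limit points, which is non-empty and connected.

For iii), the function $\max(\|e\|,f-f(\hat\theta))$ has a positive minimum on any small sphere about $\hat\theta$. By Eqs. (10) and (12), it stays below that minimum along solutions that start close enough to $\hat\theta$. These solutions never reach the sphere, so they converge to $\hat\theta$ by Theorem 3.1. □

**Remark 3.1:** Suppose, as in [1], that an optimal solution exists and satisfies a CQ, so that it is a KKT point. If it is the only one, every bounded solution converges to it. Uniqueness cannot be omitted, since every KKT point is an equilibrium of the DOE. The CQ has no other role.

### *3.2. Convergence of the multipliers*

Theorem 3.1 obtains a multiplier from specially chosen times. We now show that no choice is necessary, which also justifies [1, Remark 4.3].

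**Theorem 3.2:** *Under the hypotheses of Theorem 3.1, let $\theta(\tau_j)\to\theta^*$ with $\tau_j\to\infty$. Then $q(\tau_j)\to0$, and every cluster point of $\pi(\tau_j)$ is a multiplier for $\theta^*$. Consequently, along a bounded solution,*

$$f_\theta+h_\theta^{\mathrm T}\pi_E+g_\theta^{\mathrm T}\pi_I\to0\qquad\text{as }\tau\to\infty .$$

***Proof:*** Let $\Lambda$ be the compact set of multipliers for $\theta^*$ with norm at most $d$. Say that $\lambda\in\Lambda$ *covers* the time $\tau$ if $(\lambda_I)_i\,g_i(\theta(\tau))\ge0$ for all $i$. The times covered by some $\lambda\in\Lambda$ form a closed set.

First, there are $\delta>0$ and a ball $B$ about $\theta^*$ such that $q\ge\delta$ at all uncovered times spent in $B$. Otherwise Eq. (14) would hold for uncovered times $\sigma_m$. As in Step 3, a subsequence of $\pi(\sigma_m)$ would then tend to some $\lambda\in\Lambda$. Far along this subsequence, $(\lambda_I)_i>0$ implies $(\pi_I)_i>0$ and hence $g_i\ge0$. So $\lambda$ would cover $\sigma_m$, a contradiction.

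Second, for each $\lambda\in\Lambda$, Eq. (11) can be rewritten as

$$q=\lambda_I^{\mathrm T}g_\theta v+R,\qquad R=\pi^{\mathrm T}De-\lambda_E^{\mathrm T}K_hh-L_\theta(\theta,\lambda)^{\mathrm T}v. \tag{15}$$

Here $e(\theta^*)=0$ and $L_\theta(\theta^*,\lambda)=0$, while $\lambda$, $\pi$ and $v$ are bounded near $\theta^*$. Thus $R\to0$ as $\theta\to\theta^*$, uniformly in $\lambda$. Shrink $B$ so that $|R|\le\delta/2$ there.

For large $j$, the solution lies in $B$ during $[\tau_j-T,\tau_j]$ by Eq. (13), and the integral of $q$ over this interval is less than $\delta T$. The interval therefore contains a covered time. Let $a$ be the last one, covered by $\lambda$.

If $a<\tau_j$, then Eq. (15) shows that $\lambda_I^{\mathrm T}g$ increases at a rate of at least $\delta/2$ on $(a,\tau_j)$. But each $(g_i^+)^2$ is non-increasing by (4), so

$$\lambda_I^{\mathrm T}g(\tau_j)\le\lambda_I^{\mathrm T}g^+(\tau_j)\le\lambda_I^{\mathrm T}g^+(a)=\lambda_I^{\mathrm T}g(a),$$

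which is a contradiction. Hence $\lambda$ covers $\tau_j$. At that time (4) gives $\lambda_I^{\mathrm T}g_\theta v\le0$, so $q(\tau_j)\le R\to0$.

The claim on cluster points now follows as in Step 3. The final claim follows because, along a bounded solution, every sequence of times tending to infinity has a subsequence on which $\theta$ converges. □

**Remark 3.2:** If $\theta(\tau)\to\theta^*$, then $\pi(\tau)$ approaches the set of multipliers for $\theta^*$. In particular, it converges when that multiplier is unique.

### *3.3. Discussion*

The dwell-time estimate (13) is the elementary device behind the usual proof of Barbalat's lemma [9]. Here it is applied to the position, whose speed is plainly bounded, rather than to the residual, which jumps. This is why nothing has to be known about the switching of $\mathbb I_p$ or the sensitivity of the QP. Passing to the limit with bounded multipliers is standard in the analysis of penalty methods [10]. The covering argument is in the spirit of the identification of active constraints [11].

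The proofs use only the fact that $\pi$ is a bounded KKT multiplier of the FADOP. When the rows of $A$ are dependent, the pseudo-inverse can conflict with the sign condition in (5). In that case any other bounded choice of KKT multipliers may be used. The velocity is unchanged, and both theorems remain valid.

The existence of a solution to the IVP is presupposed in [1] and in Theorem 3.1. For completeness we verify it by the usual convexification; see [6] for earlier existence results. We use the following theorem [12, §7]. If a set-valued map $F$ on $\mathbb R^n$ is locally bounded and has a closed graph and non-empty convex values, then $\mathrm d\theta/\mathrm d\tau\in F(\theta)$ has an absolutely continuous local solution from every point, and this solution can be continued as long as it stays bounded.

**Proposition 3.1:** *If Assumptions 2.1 and 2.2 hold throughout $\mathbb R^n$, then the IVP for the DOE has a local solution from every initial point. It extends to $[0,\infty)$ under the condition of Corollary 3.1 i).*

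***Proof:*** Let $F(\theta)$ consist of the vectors $w=-KL_\theta(\theta,\lambda)$ for which $\|\lambda\|\le d$ and, for all $i$,

$$\begin{gathered}(\lambda_I)_i\ge0,\qquad(\lambda_I)_i\,g_i\ge0,\qquad h_\theta w=-K_hh,\\ g_i^+\big((g_i)_\theta^{\mathrm T}w+k_ig_i\big)\le0,\qquad\lambda^{\mathrm T}(c_\theta w+De)\ge0 .\end{gathered}$$

Then $v\in F(\theta)$, and $F$ is locally bounded with a closed graph. Its values are convex, because $w$ is affine in $\lambda$ and the last expression is concave in $\lambda$.

Take a solution of the inclusion and put $w=\mathrm d\theta/\mathrm d\tau$. The derivative of $g_i(\theta(\tau))$ vanishes almost everywhere on its zero set, so $w$ is feasible for (4) at almost every time. Every term of $\lambda^{\mathrm T}(c_\theta w+De)$ is then non-positive, and hence zero. Thus $(w,\lambda)$ satisfies the KKT conditions of the strictly convex problem (4), and $w=v$. Finally, Eqs. (10) and (12) hold on any interval of existence, which gives the extension. □

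## 4. Examples

The following problems are unconstrained and have an optimal solution, so all the assumptions of [1, Theorem 4.1] hold trivially. The first shows that a solution may have no limit point, and that its residual then need not vanish.

**Example 4.1:** Take $n=1$ and $K=1$. Let $u:[0,\infty)\to(0,1]$ be continuous and integrable, with $u(m)=1$ at every integer $m\ge0$. Put

$$f(\theta)=\int_\theta^\infty u(x)\,\mathrm dx\qquad(\theta\ge0).$$

Extend $f$ to a continuously differentiable function on $\mathbb R$ that takes a negative value and tends to $+\infty$ as $\theta\to-\infty$. Then $f$ attains its minimum. The solution from $\theta(0)=0$ obeys $\mathrm d\theta/\mathrm d\tau=u(\theta)$, exists for all time and tends to $+\infty$. Each time it passes an integer, $|f_\theta|=1$.

The second shows that a bounded solution need not converge.

**Example 4.2:** Take $n=2$, and let $K$ be the identity. Absil, Mahony and Andrews [13] give a smooth function $f\ge0$, vanishing outside the unit disc, with a gradient descent trajectory whose limit points fill the unit circle. All these points are stationary, as Theorem 3.1 requires.

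The third shows that a parameter-dependent $K$ needs some restriction, such as the continuity adopted in Section 2.2.

**Example 4.3:** Let $f=\frac12(\theta+1)^2$, with $K(\theta)=\theta^2$ for $\theta\ne0$ and $K(0)=1$. The solution from $\theta(0)=1$ tends to $0$, where $f_\theta=1$.

## 5. Concluding remarks

The convergence of the Dynamic Optimization Equation (DOE) rests on three facts: the constraint violation decays exponentially, the squared residual is integrable, and the solution spends infinite time near each limit point. With bounded multipliers, these make every limit point a Karush-Kuhn-Tucker (KKT) point, however often the active set changes and whether or not the constraint gradients are independent. Convergence to a single point, or to the optimal one, needs further information about the problem, such as that in Corollary 3.1 and Remark 3.1.

## References

[1] S. Zhang, F. Liao, Y.-N. Kong and K.-F. He, Transform the non-linear programming problem to the initial-value problem to solve, arXiv preprint, April 2018.

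[2] K. Tanabe, A geometric method in nonlinear programming, *J. Optim. Theory Appl.* 30 (1980), 181–210.

[3] H. Yamashita, A differential equation approach to nonlinear programming, *Math. Program.* 18 (1980), 155–168.

[4] F. Feppon, G. Allaire and C. Dapogny, Null space gradient flows for constrained optimization with applications to shape optimization, *ESAIM Control Optim. Calc. Var.* 26 (2020), article 90.

[5] M. Muehlebach and M. I. Jordan, On constraints in first-order optimization: a view from non-smooth dynamical systems, *J. Mach. Learn. Res.* 23 (2022); arXiv:2107.08225.

[6] S. Schechtman, D. Tiapkin, E. Moulines, M. I. Jordan and M. Muehlebach, First-order constrained optimization: non-smooth dynamical system viewpoint, *IFAC-PapersOnLine* 55 (2022), 236–241.

[7] A. Allibhoy and J. Cortés, Control-barrier-function-based design of gradient flows for constrained nonlinear programming, *IEEE Trans. Automat. Control* 69 (2024); arXiv:2204.01930.

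[8] R. Zhang, A. Raghunathan, J. Shamma and N. Li, Constrained optimization from a control perspective via feedback linearization, *NeurIPS* (2025); arXiv:2503.12665.

[9] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.

[10] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, 2006.

[11] J. V. Burke and J. J. Moré, On the identification of active constraints, *SIAM J. Numer. Anal.* 25 (1988), 1197–1211.

[12] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.

[13] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.* 16 (2005), 531–547.
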